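# Learning Optimal Risk-Sensitive Control of Convex Systems in Polynomial Time

Claude

*Autonomous unpublished manuscript*

A simulation based scheme is given for infinite horizon risk-sensitive control of systems with affine dynamics and convex costs, driven by a Markov chain on a general state space. It uses linear function approximation, and the basis functions need only fit the optimal value function. The scheme finds the optimal cost, up to the misfit of the basis, in polynomial time. Under a return time condition it also yields a near-optimal policy. An error proportional to the misfit is shown to be unavoidable with polynomially many simulations.

*Key words:* learning algorithm; risk-sensitive cost; function approximation; convex stochastic control; ellipsoid method

## 1. Introduction

Reinforcement learning for risk-sensitive cost began with tabular schemes such as that of Borkar (2002) [3]. Basu, Bhattacharyya and Borkar (2008) [1] introduced linear approximation of the multiplicative value function. They proved convergence of a policy evaluation scheme for nonnegative orthogonal basis functions, and asked for better error bounds and for a justified scheme that learns an optimal policy. Karmakar and Bhatnagar (2016) [9] sharpened the error bounds. Guin, Borkar and Bhatnagar (2025) [7] built an actor-critic scheme on the same assumption, with asymptotic convergence to a neighbourhood of the stationary points. See also the policy gradient scheme of Moharrami et al (2022) [15].

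The hope behind function approximation is that a control problem becomes tractable once its *optimal* value function is close to the span of a few known functions. In general this is false, already for additive costs. Exponentially many simulations can be necessary (Weisz, Szepesvári and György (2022) [20]), and with a fixed number of actions there is no polynomial time algorithm unless NP = RP (Kane et al (2022) [8]). Efficient schemes therefore assume more, for example:

- that the values of all policies are near the span (Yin et al (2022) [21]);
- that a few known states generate all feature vectors (Shariff and Szepesvári (2020) [18]);
- that one can sample from a law derived from the optimal policy (de Farias and Van Roy (2004) [5]).

Portfolio, inventory and storage models have a different kind of structure, namely convexity. By itself this does not suffice either. The general bounds are exponential in the dimension (Lan (2022) [11]) or in the horizon (Lan and Zhou (2021) [12]), and Section 8 gives an exponential lower bound.

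This article shows that the two hypotheses suffice together. Suppose that $M$ basis functions fit the optimal value function of a convex problem with logarithmic error $\eta$, in the first order sense of Section 4. Then:

(i) The optimal risk-sensitive cost can be found to within $\eta+\epsilon$ in time polynomial in $M$, $1/\epsilon$, the dimension, one-step bounds on the data and the *logarithm* of the range of the value function (Theorem 5.1). No sign, orthogonality, irreducibility or mixing condition is needed.

(ii) If the optimally controlled chain, after the usual exponential twisting, reaches a prescribed state in mean time at most $\tau$, then a policy within $O(\tau(\eta+\epsilon))$ of optimal can be executed in polynomial time per step, provided this quantity is small (Theorem 6.1).

(iii) No scheme with polynomially many simulations has error $o(\eta)$ (Theorem 8.1).

The additive cost versions of (i) and (ii), given in Theorem 7.1, also appear to be new. The simulator must be restartable from states already visited. Remark 8.1 shows that a single trajectory cannot replace it.

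The scheme looks for weights that satisfy the dynamic programming inequality, as in the approximate linear program of de Farias and Van Roy (2003) [4]. It proposes weights and tests them by simulation, as in Weisz et al (2021) [19]. The difficulty is to find a violated inequality. This means minimizing a difference of convex functions, at a state that may be exponentially rare. The new device is a random walk on the *tangent planes* of the proposed value function, each step of which is a convex problem. If the proposed cost is too high, the current tangent rises steadily above the true value function along an optimal trajectory that the algorithm never sees. Since both are bounded, the walk soon meets a violation. Propagating affine minorants is the idea of Pereira and Pinto (1991) [16], and the walk is akin to the dual forward pass of Leclère et al (2020) [13].

Section 2 sets up the problem and Section 3 gives examples. Section 4 describes the algorithm and Section 5 analyzes it. Sections 6 and 7 treat policies and additive costs. Section 8 proves the lower bound and Section 9 lists open issues. Three standard facts are collected in the Appendix.

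## 2. Preliminaries

The state is a pair $s=(z,x)$. The *factor* $\{Z_n\}$ is a Markov chain on a Borel space with kernel $p(dz'|z)$. It carries all the randomness and is not affected by the control.

For each $z$, the admissible pairs $w=(x,u)$ of controlled state and control form a nonempty compact convex set $G(z)\subset\mathbb R^d\times\mathbb R^{d'}$. Let $\mathcal X(z)$ be its projection on $\mathbb R^d$ and $S=\{(z,x):x\in\mathcal X(z)\}$. Either dimension may be zero. With $W_n=(X_n,U_n)\in G(Z_n)$, the dynamics are
$$X_{n+1}=f(Z_n,Z_{n+1},W_n),$$
where $f(z,z',\cdot)$ maps $G(z)$ into $\mathcal X(z')$. We minimize, over all nonanticipative policies,
$$\limsup_{n\uparrow\infty}\frac1n\ln E\Big[e^{\sum_{m=0}^{n-1}c(Z_m,Z_{m+1},W_m)}\Big].\tag{1}$$

All data are Borel and all norms are Euclidean. The numbers $H,B\ge1$ below are known.

**(A1)** Each $G(z)$ has diameter at most 2. Each $f(z,z',\cdot)$ is affine, with linear part of norm at most $H$. Each $c(z,z',\cdot)$ is convex, satisfies $|c|\le H$, and has at every point a subgradient $\partial c$ of norm at most $H$.

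For $F:S\to(0,\infty)$ define
$$KF(z,w)=\int e^{c(z,z',w)}F\big(z',f(z,z',w)\big)\,p(dz'|z).$$

**(A2)** The dynamic programming equation
$$\lambda V(z,x)=\min_{u:\,(x,u)\in G(z)}KV\big(z,(x,u)\big)\tag{2}$$
has a positive solution for which $h=\ln V$ satisfies $|h|\le H$, and the minimum is attained at a pair $w^*(s)$ depending measurably on $s$. Moreover, for $w\in G(z)$,
$$\int\Big(e^{c(z,z',w)}V\big(z',f(z,z',w)\big)\Big)^2p(dz'|z)\le B\,\big(KV(z,w)\big)^2.\tag{3}$$

Condition (3) concerns one transition only. It allows $V$ to vary over $S$ by a factor exponential in $H$.

By (2), $E[e^{\sum_{m<n}c}V(Z_n,X_n)]\ge\lambda^nV(Z_0,X_0)$ under every policy, with equality under $w^*$. Since $h$ is bounded, the optimal cost is $\rho^*=\ln\lambda$, and $|\rho^*|\le H$.

The kernel $p$ is unknown. A *simulation* is one independent draw from $p(\cdot|z)$, for a given or previously generated $z$. Time is counted in operations on real numbers, evaluations of $c$, $\partial c$, $f$ and the basis functions, and projections on $G(z)$ or on its sections at fixed $x$.

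## 3. Examples

Let $Q(z,z')$ be a vector of gross asset returns, bounded above and away from zero. Let $u$ be a vector of portfolio weights in a closed convex subset of the simplex. Take $d=0$ and
$$c(z,z',u)=-\tfrac\theta2\ln\big(u^TQ(z,z')\big),\qquad\theta>0.$$
Then (1) is $-\theta/2$ times the risk-sensitized growth rate of wealth. This is a discrete time version of the factor model of Bielecki and Pliska (1999) [2], with an arbitrary nonlinear factor process. It is the criterion that motivated [1].

For a model with frictions, let $x$ be a vector of positions and $u$ a vector of trades, subject to convex position limits. Take $f=x+u$ and
$$c=\theta\big[k(z,u)-(x+u)^TD(z,z')\big],$$
where $D$ is the vector of price changes and $k$ is a convex transaction cost. Then (1) is the long run criterion of an investor with exponential utility. Inventory and storage networks with linear balance equations, exogenous demands and convex costs have the same form. A change of units gives the diameter bound in (A1).

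## 4. The algorithm

As in [1], we approximate $V(s)\approx\phi^T(s)r$, with given $\phi:S\to\mathbb R^M$ and weights $r\in\mathbb R^M$. We are also given a $d\times M$ matrix $\psi(s)$, normally the derivative of $\phi^T$ in $x$. If $s=(z,\bar x)$ and $\phi^T(s)r>0$, the *tangent* of $r$ at $s$ is the affine function
$$\ell_{r,s}(x)=\ln\big(\phi^T(s)r\big)+\frac{(x-\bar x)^T\psi(s)r}{\phi^T(s)r}.$$
Our assumption on the basis is the following.

**(‡)** We have $\|\phi\|,\|\psi\|\le e^H$. There is an $r^*$ with $\|r^*\|\le e^H$ such that, at every $s=(z,\bar x)$, we have $|\ln\phi^T(s)r^*|\le H$, $\|\psi(s)r^*\|\le H\phi^T(s)r^*$, and
$$\ell_{r^*,s}(\bar x)\ge h(s)-\eta,\qquad \ell_{r^*,s}(x)\le h(z,x)\quad\forall x\in\mathcal X(z).\tag{4}$$

We call $\eta$ the *misfit*. Nothing is assumed about the values of other policies, or about $K$ preserving the span.

**REMARK 4.1** Condition (4) holds in each of the following cases.

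(a) We have $d=0$ and $e^{-\eta}V\le\phi^Tr^*\le V$.

(b) The same inequalities hold, $\phi$ is differentiable, and $\phi^Tr^*$ is log-convex in $x$. This includes nonnegative combinations of log-convex basis functions.

(c) The function $h$ is convex and differentiable in $x$, and for some $r$ the function $\ln\phi^Tr$ and its gradient are within $\eta/4$ of $h$ and its gradient. Take $r^*=e^{-3\eta/4}r$.

The right side of (2) preserves log-convexity in $x$, so limits of value iteration from a constant are log-convex. If such a $V$ lies in the span of differentiable basis functions, then $\eta=0$.

Fix $\epsilon\in(0,1]$ and $\delta_0\in(0,1)$, and put
$$L=5H^2,\quad a=\frac{\epsilon}{L^2},\quad I=\Big\lceil\frac{4L^2}{\epsilon^2}\Big\rceil,\quad N=\Big\lceil\frac{8B}{\epsilon^2}\ln\frac1{\delta_0}\Big\rceil,\quad T=\Big\lceil\frac{26H}\epsilon\Big\rceil,$$
$$R=\Big\lceil\frac{10H}\epsilon\ln\frac1{\delta_0}\Big\rceil,\qquad J=1+\Big\lceil2M(M+1)\Big(3H+\ln\frac{20H}\epsilon\Big)\Big\rceil.$$
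Call $r$ *regular* at $s$ if
$$e^{-2H}\le\phi^T(s)r\le e^{2H},\qquad\|\psi(s)r\|\le2H\phi^T(s)r.\tag{5}$$
In that case $\ell_{r,s}$ has slope at most $2H$, and $|\ell_{r,s}|\le6H$ on $\mathcal X(z)$.

**The walk.** Fix weights $r$ and a trial cost $\rho\le H$. Suppose the walk is at $s=(z,\bar x)$, where $r$ is regular. Let $\ell=\ell_{r,s}$, and let $w_1$ be the projection of the origin on $G(z)$. For $i=1,\dots,I$, writing $w_i=(x_i,u_i)$, do the following.

1. Draw a fresh *batch* $z_{i1},\dots,z_{iN}$ from $p(\cdot|z)$. Put $c_{ij}=c(z,z_{ij},\cdot)$, $f_{ij}=f(z,z_{ij},\cdot)$ and $s_{ij}=(z_{ij},f_{ij}(w_i))$.

2. Check (5) at every $s_{ij}$. Put $\ell_{ij}=\ell_{r,s_{ij}}$ and
$$\omega_{ij}=e^{c_{ij}(w_i)+\ell_{ij}(f_{ij}(w_i))},\qquad\bar\omega_i=\frac1N\sum_j\omega_{ij},\qquad\pi_{ij}=\frac{\omega_{ij}}{N\bar\omega_i}.$$

3. Check that $\ln\bar\omega_i\ge\rho+\ell(x_i)$, that is,
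$$\frac1N\sum_je^{c_{ij}(w_i)}\phi^T(s_{ij})r\ \ge\ e^{\rho+\ell_{r,s}(x_i)}.\tag{6}$$

4. Using $\partial c$, compute a subgradient $\xi_i$ at $w_i$ of the convex function
$$F_i(w)=\sum_j\pi_{ij}\big[c_{ij}(w)+\ell_{ij}(f_{ij}(w))-\ln(N\pi_{ij})\big]-\ell(x).$$
Let $w_{i+1}$ be the projection of $w_i-a\xi_i$ on $G(z)$.

The walk stops as soon as a check fails. If none fails, it completes one *step* by moving to $s_{ij}$ with probability $\pi_{ij}/I$.

**The test** of $r$ at $(\rho,s)$ checks (5) at $s$ and then runs $R$ independent walks of $T$ steps from $s$. The weights *pass* if no check fails.

Every check is an inequality $\Psi(r)\le0$ with $\Psi$ convex, once its states and controls are regarded as fixed. For (6), the left side is linear in $r$. The right side is a positive multiple of $ve^{y/v}$, with $v=\phi^T(s)r$ and $y$ linear in $r$, and this is convex on $\{v>0\}$.

**The search** at $(\rho,s)$ runs $J$ iterations of the ellipsoid method (Lemma A.3), starting from the ball of radius $2e^H$ about the origin. Each iteration tests the current centre $r$ with fresh randomness.

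- If a check $\Psi\le0$ fails, keep the half-space $\{r':\partial\Psi(r)^T(r'-r)\le0\}$. If this subgradient is zero, the inequality has no solution and the search ends.
- If $r$ passes, record it and keep $\{r':\phi^T(s)r'\ge\phi^T(s)r\}$.

The search *succeeds* if something was recorded. It then returns the recorded $r$ with the largest $\phi^T(s)r$.

**The estimate.** Fix any $s\in S$ and start with the interval $[-H,H]$. Run the search with $\rho$ equal to the midpoint. Keep the upper half of the interval if the search succeeds, and the lower half otherwise. Repeat until the length is at most $\epsilon$, and output the left endpoint $\hat\rho$. The value of $\eta$ is not used.

## 5. Convergence analysis

We first show that the search succeeds when $\rho$ is low enough. Let $\mathcal B$ be the ball of radius $\epsilon e^{-2H}/(10H)$ about $r^*$.

**LEMMA 5.1** *Every $r\in\mathcal B$ is regular at every $s=(z,\bar x)$, and*
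$$\ell_{r,s}(\bar x)\ge h(s)-\eta-\epsilon,\qquad\ell_{r,s}(x)\le h(z,x)+\epsilon\quad\forall x\in\mathcal X(z).$$

PROOF. Put $\zeta=\epsilon/(10H)$, $v=\phi^T(s)r$ and $v^*=\phi^T(s)r^*$. By (‡), both $|v-v^*|$ and $\|\psi(s)(r-r^*)\|$ are at most $\zeta v^*$. Hence $|\ln v-\ln v^*|\le2\zeta$, and the slopes of the two tangents differ by at most $2\zeta+2H\zeta\le4H\zeta$. This gives (5). Since $\|x-\bar x\|\le2$, the tangents differ on $\mathcal X(z)$ by at most $10H\zeta=\epsilon$. Now use (4). □

Let $\hat K_i$ denote $K$ with $p(\cdot|z)$ replaced by the empirical law of the $i$-th batch. Call that batch *good* if
$$\hat K_iV(z,w_i)\ge e^{-\epsilon}KV(z,w_i).$$
The point $w_i$ is fixed before the batch is drawn. By (3) and Lemma A.2, each batch is therefore good with conditional probability at least $1-\delta_0$.

**LEMMA 5.2** *If $\rho\le\rho^*-\eta-3\epsilon$ and all its batches are good, the search at $(\rho,s)$ succeeds. The returned $r$ satisfies $\ln\phi^T(s)r\ge h(s)-\eta-\epsilon$.*

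PROOF. Let $r'\in\mathcal B$, and consider a check (6) made at a state $s'$ with factor $z$. By Lemma 5.1 and (2), its left side at $r'$ is at least
$$e^{-\eta-\epsilon}\hat K_iV(z,w_i)\ge e^{\rho^*-\eta-2\epsilon}V(z,x_i)\ge e^{\rho+\ell_{r',s'}(x_i)}.$$
So $r'$ satisfies every check, and no failed check cuts it off or ends the search.

The initial ball contains $\mathcal B$, and the ratio of their volumes is $(20He^{3H}/\epsilon)^M$. By Lemma A.3 and the choice of $J$, the final ellipsoid has smaller volume than $\mathcal B$. Some $r'\in\mathcal B$ was therefore cut off, necessarily by a recorded $r$ with $\phi^T(s)r>\phi^T(s)r'$. Apply Lemma 5.1 to $r'$. □

Next we show that no weights survive when $\rho$ is too high. This part does not use (‡), and the function $\phi^Tr$ under test need not be convex. For bounded $g:S\to\mathbb R$ put
$$b(g,w)=\frac1I\sum_{i=1}^I\ln\big(\hat K_ie^g\big)(z,w).$$

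**LEMMA 5.3** *If all $I$ iterations of a step are carried out, then for every $w=(x,u)\in G(z)$,*
$$\frac1I\sum_i\big[\ln\bar\omega_i-\ell(x_i)\big]\le\epsilon-\ell(x)+b(g,w)+\sum_{i,j}\frac{\pi_{ij}}I\Big[\ell_{ij}(f_{ij}(w))-g\big(z_{ij},f_{ij}(w)\big)\Big].$$

PROOF. The definition of $\pi_{ij}$ gives $F_i(w_i)=\ln\bar\omega_i-\ell(x_i)$. Also $\|\xi_i\|\le H+2H^2+2H\le L$. By Lemma A.1, the left side is at most $\epsilon+\frac1I\sum_iF_i(w)$. Concavity of the logarithm gives
$$\sum_j\pi_{ij}\Big[c_{ij}(w)+g\big(z_{ij},f_{ij}(w)\big)-\ln(N\pi_{ij})\Big]\le\ln\big(\hat K_ie^g\big)(z,w).$$
Add and subtract the terms in $g$ in the definition of $F_i(w)$, and average over $i$. □

The lemma holds for all $w$, although only $I$ points were examined. We apply it at a point that the algorithm does not know.

Let $s_n=(z_n,\bar x_n)$ be the position of a walk after $n$ steps, with $r$ regular at $s_0$. Choose any $x_0^\circ\in\mathcal X(z_0)$, and define the *shadow* $s_n^\circ=(z_n,x_n^\circ)$ by
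$$x_{n+1}^\circ=f\big(z_n,z_{n+1},w^*(s_n^\circ)\big).$$
This is the optimally controlled state along the factor path chosen by the walk. Given a Borel function $g$ with $|g|\le2H$, put
$$\Delta_n=\ell_{r,s_n}(x_n^\circ)-g(s_n^\circ)\in[-8H,8H].$$
If a check fails during the $n$-th step, put $\Delta_n=10H$ instead.

**LEMMA 5.4** *Let $A\subset S$ be Borel, and suppose that*
$$(Ke^g)\big(z,w^*(s)\big)\le e^{\rho-2\epsilon+g(s)}\qquad\text{for all }s=(z,x)\notin A.\tag{7}$$
*Let $\sigma$ be the first $n\ge0$ at which a check has failed or $s_n^\circ\in A$. Split $\{\sigma\le T\}$ into the event $E_1$ that a check fails in step $\sigma$ and the remaining event $E_2$. Then*
$$\Delta_0\le10H\,P(E_1)+E[\Delta_\sigma;E_2]-18H\,P(\sigma>T).\tag{8}$$

PROOF. Condition on the first $n$ steps, with $n<\sigma$, and let $w=w^*(s_n^\circ)$. For the analysis, draw all $I$ batches of the next step even if that step is interrupted. We claim that
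$$E[\Delta_{n+1}\mid\text{past and batches}]\ge\rho-\epsilon+\ell_{r,s_n}(x_n^\circ)-b(g,w).\tag{9}$$

If no check fails, the left side of Lemma 5.3 is at least $\rho$ by (6). The last sum in that lemma is exactly the conditional mean of $\Delta_{n+1}$, so (9) follows. If a check fails, (9) holds because its right side is at most $H+6H+3H$.

The point $w$ does not depend on the batches. By Jensen's inequality and (7), the conditional mean of $b(g,w)$ given the past is at most $\rho-2\epsilon+g(s_n^\circ)$. Hence
$$E[\Delta_{n+1}\mid\text{past}]\ge\Delta_n+\epsilon.$$
Thus $\Delta_{n\wedge\sigma}-\epsilon(n\wedge\sigma)$ is a submartingale. Take its mean at $n=T$, and note that on $\{\sigma>T\}$ its value is at most $8H-26H$. □

**COROLLARY 5.1** *If $\rho^*+2\epsilon\le\rho\le H$, any given $r$ passes the test at $(\rho,s)$ with probability at most $\delta_0$.*

PROOF. We may assume that $r$ is regular at $s$. Take $g=h$ and $A=\emptyset$, so that (7) follows from (2). With $P=P(E_1)$, inequality (8) gives
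$$-8H\le10HP-18H(1-P).$$
So $P\ge5/14\ge\epsilon/(10H)$. All $R$ walks avoid failure with probability at most $(1-\epsilon/(10H))^R\le\delta_0$. □

We can now prove the first main result.

**THEOREM 5.1** *Assume (A1), (A2) and (‡), and let $\delta\in(0,1)$. For a suitable $\delta_0$, with probability at least $1-\delta$,*
$$\rho^*-\eta-4\epsilon\ \le\ \hat\rho\ \le\ \rho^*+2\epsilon.\tag{10}$$
*The number of simulations is $O(BM^2H^7\epsilon^{-6})$, up to a power of $\ln(2MH/(\epsilon\delta))$. The time is polynomial in $M,H,B,d,d',1/\epsilon$ and $\ln(1/\delta)$.*

PROOF. There are $\lceil\log_2(2H/\epsilon)\rceil$ searches, each with at most $J$ tests and $JRTI$ batches. We can therefore choose $\delta_0$, with $\ln(1/\delta_0)=O(\ln(2MH/(\epsilon\delta)))$, so that $\delta_0$ times the total number of tests and batches is at most $\delta$.

Each test uses fresh randomness, so Corollary 5.1 applies conditionally on the past. With probability at least $1-\delta$, all batches are good and no test with $\rho\ge\rho^*+2\epsilon$ is passed.

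On this event the left endpoint of the interval never exceeds $\rho^*+2\epsilon$. By Lemma 5.2, the right endpoint never falls below $\rho^*-\eta-3\epsilon$. Since the final length is at most $\epsilon$, (10) follows. Each search uses at most $JRTIN$ simulations, which gives the stated counts. □

For $d=d'=0$ this is a scheme for the policy evaluation problem of [1], with arbitrary basis functions and an error that does not depend on the size of the state space.

## 6. Learning a near-optimal policy

To choose controls we need $V$ as well as $\rho^*$, and so we need a normalization. As in [1], we use a prescribed state $i_0=(z^0,x^0)$. By (2),
$$\tilde PF(s)=\frac{K(VF)\big(z,w^*(s)\big)}{\lambda V(s)}$$
defines a Markov kernel, that of the twisted optimal chain. Let $t(s)$ be its mean hitting time of $i_0$ from $s$, with $t(i_0)=0$.

**(A3)** We have $V(i_0)=1$ and $t\le\tau$, where $\tau\ge1$.

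Finite horizon problems are included. Put the time into the factor and restart at $i_0$ when the horizon ends. Then $\tau$ is the length of the cycle.

In this section a value of $\eta$ satisfying (‡) is taken as known. Put $\gamma=4\eta+22\epsilon$ and assume $\gamma\tau\le1$. Compute $\hat\rho$ as before and set $\rho=\hat\rho-\eta-5\epsilon$. When (10) holds,
$$\rho^*-2\eta-9\epsilon\le\rho\le\rho^*-\eta-3\epsilon.\tag{11}$$

In all subsequent searches, whenever (5) is checked at a state $s$ with factor $z^0$, we then also check
$$e^{\ell_{r,s}(x^0)}\le e^\epsilon.\tag{12}$$
This inequality is convex in $r$, and it holds on $\mathcal B$ by Lemma 5.1. So Lemma 5.2 remains true. The proof of Lemma 5.4 is unaffected by an additional check.

**LEMMA 6.1** *Assume (11). Let $s=(z,\bar x)$, and suppose that $\ell_{r,s}(x)>h(z,x)+\gamma\tau+2\epsilon$ for some $x\in\mathcal X(z)$. Then $r$ passes the test at $(\rho,s)$ with probability at most $\delta_0$.*

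PROOF. We may assume that the initial checks at $s$ hold. Take $A=\{i_0\}$ and $g=h+\ln(1+\gamma t)$. Then $h\le g\le h+\gamma\tau$, so $|g|\le2H$.

Off $i_0$ we have $\tilde Pt=t-1$. Hence, at the optimal control,
$$Ke^g=\lambda V(1+\gamma t-\gamma)\le\lambda e^g\Big(1-\frac\gamma{1+\gamma\tau}\Big)\le e^{\rho^*-\gamma/2+g}.$$
By (11), $\rho^*-\gamma/2\le\rho-2\epsilon$, so (7) holds.

Start the shadow at $(z,x)$, so that $\Delta_0\ge2\epsilon$. On $E_2$ the shadow is at $i_0$, where $g=0$, and (12) gives $\Delta_\sigma\le\epsilon$. Therefore (8) yields $2\epsilon\le10H\,P(E_1)+\epsilon$. Each walk fails with probability at least $\epsilon/(10H)$, and the choice of $R$ finishes the proof. □

By Lemmas 5.2 and 6.1, the search at $(\rho,s)$ returns, with high probability, weights whose tangent $\hat\ell_s$ at $s=(z,\bar x)$ satisfies
$$\hat\ell_s(\bar x)\ge h(s)-\eta-\epsilon,\qquad\hat\ell_s\le h(z,\cdot)+\gamma\tau+2\epsilon\ \text{ on }\mathcal X(z).\tag{13}$$

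**The policy.** As in Kearns, Mansour and Ng (2002) [10], the control is computed when a state $s=(z,x)$ is reached.

1. Compute $\rho$ as above.
2. Run the $I$ iterations of one step of the walk, without its checks. Replace $G(z)$ by its section at $x$, take $\ell=0$, and take $\ell_{ij}=\hat\ell_{s_{ij}}$, obtained from a separate search for each $i,j$.
3. Use the point $\hat w=w_i$ for which $\bar\omega_i$ is smallest. If any of the searches in item 2 did not succeed, use $\hat w=w_1$.

Each decision uses fresh simulations, independent of the real system. This is therefore a stationary randomized policy.

**THEOREM 6.1** *Assume (A1)–(A3), (‡) and $\tau(4\eta+22\epsilon)\le1$. For a suitable $\delta_0$, the cost (1) of this policy, from every initial state, is at most*
$$\rho^*+\tau(5\eta+28\epsilon).$$
*Each decision takes time polynomial in $M,H,B,d,d'$ and $1/\epsilon$.*

PROOF. Consider one decision at $s$. Let $\Omega$ be the event that (10) holds, all batches are good, and all $IN$ searches in item 2 succeed and satisfy (13).

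The number of tests and batches is polynomial in $M,H,B,1/\epsilon$ and $\ln(1/\delta_0)$. By Theorem 5.1 and Lemmas 5.2 and 6.1, we can achieve $P(\Omega^c)\le\epsilon e^{-4H}$ with $\ln(1/\delta_0)=O(H+\ln(MB/\epsilon))$. This gives the time bound.

The proof of Lemma 5.3 uses only that the tangents are affine with slope at most $2H$ and that the constraint set is convex with diameter at most 2. So it applies to item 2. Take $g=h$ and $w=w^*(s)$. On $\Omega$, the upper bound in (13) gives
$$\min_i\ln\bar\omega_i\le b(h,w^*(s))+\gamma\tau+3\epsilon.$$
The lower bound in (13) and goodness of the batches give $\bar\omega_i\ge e^{-\eta-2\epsilon}KV(z,w_i)$. Hence, on $\Omega$,
$$KV(z,\hat w)\le e^{\eta+\gamma\tau+5\epsilon}\,e^{b(h,w^*(s))}.$$

By the arithmetic-geometric mean inequality,
$$Ee^{b(h,w^*(s))}\le KV(z,w^*(s))=\lambda V(s).$$
On $\Omega^c$ we use $KV(z,\hat w)\le e^{2H}\le e^{4H}\lambda V(s)$. Altogether,
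$$E\,KV(z,\hat w)\le e^{\eta+\gamma\tau+6\epsilon}\lambda V(s).$$
Iterate this along the controlled process and use the boundedness of $h$. The cost is at most $\rho^*+\eta+\gamma\tau+6\epsilon$, which gives the claim since $\tau\ge1$. □

## 7. The additive case

Consider the ordinary long run average cost. Replace (A2) by the existence of a solution, with $|h|\le H$ and a measurable minimizer, of
$$\rho^*+h(z,x)=\min_{u:\,w=(x,u)\in G(z)}\int\big[c(z,z',w)+h\big(z',f(z,z',w)\big)\big]\,p(dz'|z).$$
Approximate $h\approx\phi^Tr$, with tangents $\ell_{r,s}(x)=\phi^T(s)r+(x-\bar x)^T\psi(s)r$. In (‡) and (5), the bounds $H$ and $2H$ on the value and slope of the tangent now apply to $|\phi^Tr|$ and $\|\psi r\|$. In (A3), require $h(i_0)=0$ and use the optimally controlled chain itself.

In the algorithm, take $B=H^2$ and $\pi_{ij}=1/N$, and replace $\ln\bar\omega_i$ by $\frac1N\sum_j\ln\omega_{ij}$. Write the checks (6) and (12) in logarithmic form. They are then linear in $r$.

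**THEOREM 7.1** *With these changes, Theorems 5.1 and 6.1 hold for the average cost.*

PROOF. Throughout, replace $\ln Ke^g$ and $\ln\hat K_ie^g$ by the true and empirical means of $c+g$.

A batch is good if the empirical mean of $c+h$ is at least the true mean minus $\epsilon$. Since $|c+h|\le2H$, Hoeffding's inequality bounds the probability of a bad batch by $e^{-N\epsilon^2/(8H^2)}\le\delta_0$. In Lemma 5.1, the value and slope of a tangent each change by at most $\zeta$. Lemma 5.2 follows as before.

The two uses of Jensen's inequality in Lemmas 5.3 and 5.4 become identities, and all bounds there are unchanged. In Lemma 6.1 take $g=h+\gamma t$. Off $i_0$, the mean of $c+g$ after one optimal transition is $\rho^*-\gamma+g$, which gives the analogue of (7).

Finally, the proof of Theorem 6.1 shows that the mean of $c+h$ under $\hat w$ is at most
$$b(h,w^*(s))+\eta+\gamma\tau+5\epsilon+4H\,1_{\Omega^c}.$$
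Here $E\,b(h,w^*(s))=\rho^*+h(s)$ and $4H\,P(\Omega^c)\le\epsilon$. Take expectations and sum over time. □

## 8. A lower bound

We now show that the term $\eta$ in (10) cannot be removed. The construction combines the secret sharing of Shamir (1979) [17] with the polynomial identity argument of Lund et al (1992) [14].

**THEOREM 8.1** *Let $k\ge1$, let $q>4k$ be prime, and let $\eta\in(0,1]$. There is a family of problems, differing only in $p$, that satisfy (A1)–(A3) and (‡) with $M=1$, $H=q$, $B=5$, $\tau=k+1$ and $d+d'=q^2$, and have the following property. Any algorithm using fewer than $\big(\frac{q-1}{2k}\big)^k$ simulations, even from arbitrary factor states, misses $\rho^*$ by at least $\eta/(8k+16)$ with probability at least $1/2$ on some member of the family.*

For fixed $k$ and large $q$, this shows that any scheme with polynomially many simulations has error at least a constant times $\eta$. The constant depends only on the degree of the polynomial. For $\eta=1$ and $q\le8k$, it shows that convexity alone leaves an exponential dependence on the accuracy.

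PROOF. *The problems.* Let $\mathbb F$ be the field with $q$ elements, let $D=\lfloor(q-1)/(2k)\rfloor$, and let $\mathcal P$ be the polynomials over $\mathbb F$ of degree at most $D$. Take the tree of depth $k$ in which the children of $v$ are $v\alpha$, for $\alpha\in\mathbb F\setminus\{0\}$.

Give the root a label $y_\emptyset\in\{0,1\}$. Recursively, at each internal node $v$, choose $P_v\in\mathcal P$ uniformly subject to $P_v(0)=y_v$, and put $y_{v\alpha}=P_v(\alpha)$. Each labelling defines one problem.

The factor moves from an internal node to a uniformly chosen child, from a leaf $v$ to an extra state $\langle y_v\rangle$, and from there to the root.

Let $e_y$, $y\in\mathbb F$, be the unit vectors of $\mathbb R^q$. At an internal node, $G$ is the convex hull of the points
$$(x,u)=\Big(e_{P(0)},\ \big(e_{P(\alpha)}/\sqrt q\big)_{\alpha\ne0}\Big),\qquad P\in\mathcal P,$$
with the restriction $P(0)=0$ at the root. On a move to the child $v\alpha$, the next controlled state is $\sqrt q\,u_\alpha$. In all other cases $f=e_0$. At a leaf, $x$ ranges over the simplex and $u=0$. At the extra states, $(x,u)=(e_0,0)$. The only cost is $\frac\eta2(1-x_y)$, paid on moving from a leaf to $\langle y\rangle$.

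*The assumptions.* Condition (A1) is immediate. The process restarts every $k+2$ steps, so backward induction solves (2), with $0\le(k+2)\rho^*\le\eta/2$. Here $h$ is the logarithm of the optimal expected exponential cost over the rest of the cycle, minus $\rho^*$ times the number of remaining steps. Thus $|h|\le\eta/2$, and $h=0$ at the root. This gives (A2), (A3), and (‡) with $\phi\equiv1$, $\psi\equiv0$ and $r^*=e^{-\eta/2}$.

*The gap.* If $y_\emptyset=0$, the controller can use $P_v$ at each node $v$ and pay nothing. So $\rho^*=0$.

Suppose $y_\emptyset=1$. Let $m_n$ be the mass that $X_n$ puts on the label of the current node, so that $m_0=0$. Any action at $v$ is a mixture of polynomials. One with $P(0)\ne y_v$ agrees with $P_v$ at no more than $D$ points. Hence
$$Em_{n+1}\le Em_n+\frac D{q-1},$$
and $Em_k\le1/2$ under every policy. By Jensen's inequality, $\rho^*\ge\eta/(4k+8)$.

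*Indistinguishability.* We claim that the joint law of the labels of any set of fewer than $(D+1)^k$ leaves does not depend on the root label, whatever its value in $\mathbb F$. For $k=0$ the set is empty.

For larger $k$, at most $D$ subtrees of the root contain $(D+1)^{k-1}$ or more of the given leaves. The labels at the tops of these subtrees are independent and uniform, whatever the root label. In each other subtree, by induction, the law of the given leaf labels does not depend on the label at its top. The subtrees are conditionally independent given their top labels, so the claim follows.

A simulation reveals at most one leaf label. Fix the algorithm's own randomness and the simulated moves from internal nodes. The probability of any transcript is then the probability that certain leaves, fewer than $(D+1)^k$ in number, have certain labels. So the output has the same law for both root labels. It cannot, with probability above $1/2$ in each case, lie below $\eta/(8k+16)$ for label 0 and above it for label 1. Averaging over the labellings gives the theorem. □

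**REMARK 8.1** Restarts are needed even without control. Let a chain on $\{0,\dots,n\}$ move from $j<n$ to $j+1$ or to $0$ with equal probability. Charge cost 2 for the move $n\to n$ and nothing otherwise. If $n$ always leads to $0$, then $\rho^*=0$. If it leads to $n$ or $0$ with equal probability, then $\rho^*\ge2-\ln2$. Indicator basis functions give $\eta=0$, $B=2$ and $M,H=O(n)$ in both cases. Yet one trajectory from $0$ needs of order $2^n$ steps to tell them apart.

## 9. Conclusion

For convex systems, a basis that fits the optimal value function alone is enough to learn the optimal risk-sensitive cost in polynomial time, and under (A3) a near-optimal policy as well. The exponents obtained here are large, and no claim of practical efficiency is made. The following issues remain open:

(i) Whether (A3) and the factor $\tau$ in Theorem 6.1 are necessary.

(ii) The best error bound when the basis fits $V$ only uniformly, with no control on tangents.

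(iii) An incremental version, with a stochastic approximation update in place of the ellipsoid method.

(iv) Unbounded costs, and power utility with proportional transaction costs.

## Appendix A.

The first lemma is the regret bound of Zinkevich (2003) [22].

**Lemma A.1** *Let $G$ be compact and convex with diameter at most 2, and let $w_1\in G$. Let $F_i$ be convex, with a subgradient $\xi_i$ at $w_i$ of norm at most $L$. Let $w_{i+1}$ be the projection of $w_i-a\xi_i$ on $G$. If $a=\epsilon/L^2$ and $I\ge4L^2/\epsilon^2$, then $\frac1I\sum_{i=1}^I\big(F_i(w_i)-F_i(w)\big)\le\epsilon$ for all $w\in G$.*

**Proof.** Projection is nonexpansive, so
$$\|w_{i+1}-w\|^2\le\|w_i-w\|^2-2a\big(F_i(w_i)-F_i(w)\big)+a^2L^2.$$
Summing bounds the average by $2/(aI)+aL^2/2\le\epsilon$. □

**Lemma A.2** *Let $Y\ge0$ with $EY=1$ and $EY^2\le B$, and let $\epsilon\in(0,1]$. The mean of $N$ independent copies of $Y$ is below $e^{-\epsilon}$ with probability at most $e^{-N\epsilon^2/(8B)}$.*

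**Proof.** For $\beta>0$ we have $Ee^{-\beta Y}\le1-\beta+\beta^2B/2\le e^{-\beta+\beta^2B/2}$. Since $e^{-\epsilon}\le1-\epsilon/2$, Markov's inequality bounds the probability by $e^{N(-\beta\epsilon/2+\beta^2B/2)}$. Take $\beta=\epsilon/(2B)$. □

**Lemma A.3** (Grötschel, Lovász and Schrijver (1988) [6, Section 3.1]) *Given an ellipsoid in $\mathbb R^M$ and a closed half-space whose boundary contains its centre, one can compute in $O(M^2)$ operations an ellipsoid that contains their intersection and has at most $e^{-1/(2M+2)}$ times the original volume.*

## References

[1] A. Basu, T. Bhattacharyya and V. S. Borkar, *A learning algorithm for risk-sensitive cost*, Math. Oper. Res. **33** (2008), 880–898. Technical Report 2006/25, Indian Institute of Science.

[2] T. R. Bielecki and S. R. Pliska, *Risk sensitive dynamic asset management*, Appl. Math. Optim. **39** (1999), 337–360.

[3] V. S. Borkar, *Q-learning for risk-sensitive control*, Math. Oper. Res. **27** (2002), 294–311.

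[4] D. P. de Farias and B. Van Roy, *The linear programming approach to approximate dynamic programming*, Oper. Res. **51** (2003), 850–865.

[5] D. P. de Farias and B. Van Roy, *On constraint sampling in the linear programming approach to approximate dynamic programming*, Math. Oper. Res. **29** (2004), 462–478.

[6] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[7] S. Guin, V. S. Borkar and S. Bhatnagar, *An actor-critic algorithm with function approximation for risk sensitive cost Markov decision processes*, arXiv:2502.11604, 2025.

[8] D. Kane, S. Liu, S. Lovett and G. Mahajan, *Computational-statistical gaps in reinforcement learning*, Conference on Learning Theory, 2022.

[9] P. Karmakar and S. Bhatnagar, *On the function approximation error for risk-sensitive reinforcement learning*, arXiv:1612.07562, 2016.

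[10] M. Kearns, Y. Mansour and A. Y. Ng, *A sparse sampling algorithm for near-optimal planning in large Markov decision processes*, Machine Learning **49** (2002), 193–208.

[11] G. Lan, *Complexity of stochastic dual dynamic programming*, Math. Program. **191** (2022), 717–754.

[12] G. Lan and Z. Zhou, *Dynamic stochastic approximation for multi-stage stochastic optimization*, Math. Program. **187** (2021), 487–532.

[13] V. Leclère, P. Carpentier, J.-P. Chancelier, A. Lenoir and F. Pacaud, *Exact converging bounds for stochastic dual dynamic programming via Fenchel duality*, SIAM J. Optim. **30** (2020), 1223–1250.

[14] C. Lund, L. Fortnow, H. Karloff and N. Nisan, *Algebraic methods for interactive proof systems*, J. ACM **39** (1992), 859–868.

[15] M. Moharrami, Y. Murthy, A. Roy and R. Srikant, *A policy gradient algorithm for the risk-sensitive exponential cost MDP*, arXiv:2202.04157, 2022.

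[16] M. V. F. Pereira and L. M. V. G. Pinto, *Multi-stage stochastic optimization applied to energy planning*, Math. Program. **52** (1991), 359–375.

[17] A. Shamir, *How to share a secret*, Comm. ACM **22** (1979), 612–613.

[18] R. Shariff and C. Szepesvári, *Efficient planning in large MDPs with weak linear function approximation*, Advances in Neural Information Processing Systems, 2020.

[19] G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang and C. Szepesvári, *On query-efficient planning in MDPs under linear realizability of the optimal state-value function*, Conference on Learning Theory, 2021.

[20] G. Weisz, C. Szepesvári and A. György, *TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions*, Algorithmic Learning Theory, 2022.

[21] D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazić and C. Szepesvári, *Efficient local planning with linear function approximation*, Algorithmic Learning Theory, 2022.

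[22] M. Zinkevich, *Online convex programming and generalized infinitesimal gradient ascent*, International Conference on Machine Learning, 2003.
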